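# An inverse-square law for the thermodynamic cost of learning under near-uniform replay

Claude

*Autonomous unpublished manuscript*

## Abstract

How much energy can a physical learning machine save by seeing its training set again? We consider arbitrary thermal Markov machines with time-even variables. Their only external drive is time-symmetric switching between indexed examples, drawn with replacement for $k$ epochs. If such a machine must tolerate slightly unequal sampling frequencies, then learning a class of VC dimension $d$ to excess error $\varepsilon$ requires worst-case entropy production at least of order $d/(\varepsilon k)^2$. For $k\le1/\varepsilon$ and a finite input set, an explicit machine attains this order, up to additive memory and clock terms. Where those terms are subleading, the optimal cost per required example is therefore of order $k_{\rm B}T/k^2$, however slowly the examples are presented. For exactly uniform sampling the same machine works, and we prove a weaker lower bound of order $d/(\varepsilon k)$. In both cases a bounded cost per unit of VC dimension requires of order $1/\varepsilon$ epochs.

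---

A physical neural network learns by relaxing while examples are imposed on it. Tkachenko [1] showed that inference in such a network can be free of work. He also argued that training retains a cost of a few $k_{\rm B}T$ per parameter, paid once rather than at every presentation. That estimate rests on equipartition for one kind of dynamics. It leaves open what the best machine must pay for a given generalization error, and how the answer depends on the reuse of data.

Existing bounds address other quantities. Goldt and Seifert [2] bound acquired mutual information by dissipation. Speed limits constrain the motion of the weights [3] or the flow of Fisher information into them [4]. Landauer accounting has been applied to regression algorithms that erase their inputs [5], and uncertainty relations constrain classifiers in operation [6]. Closest in spirit, Riechers et al. [7] showed that time-symmetric control makes reliable logic cost more than Landauer's bound. To our knowledge, none of these results determines how the cost of generalization depends on the number of epochs.

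The usual finite-time scaling suggests that $k$ epochs should save a factor of $k$. We construct a machine that saves a factor of $k^2$. We then prove that no machine tolerating near-uniform sampling saves more. The lower bounds assume nothing about architecture, convexity, coupling strength or distance from equilibrium.

## Results

### Machines, loaders and cost

Energies are in units of $k_{\rm B}T$. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

**The task.** Let $\mathcal C$ be a class of binary classifiers on an input set $U$, with VC dimension $d\ge1$. For neural networks $d$ plays the role of the parameter count [8]. The training set $\mathbf z=(z_1,\dots,z_n)$, with $n\ge2$, consists of independent examples $z_i=(u_i,\ell_i)\in U\times\{\pm1\}$ from an unknown distribution $p$.

A machine *learns to accuracy $\varepsilon$* if, for every $p$, with probability at least $0.9$ the classifier read from its final state has error within $\varepsilon$ of the best in $\mathcal C$. The read-out is arbitrary and is not charged. We take $0<\varepsilon\le1/40$. Of order $d/\varepsilon^2$ examples are necessary and sufficient for this task [8].

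**The loader.** The examples have independent, identically distributed weights $\rho_i\in(0,1]$, independent of the data and not shown to the machine. Given the weights, indices $I_0,\dots,I_D$ are drawn independently with probabilities
$$
w_i=\frac{\rho_i}{\sum_j\rho_j},\qquad D=kn .
$$
The integer $k\ge1$ is the number of epochs. The loader is *uniform* if $\rho_i\equiv1$, and *fair* if $\mathbb E[1/\rho_i]\le2$. At step $t$ the machine is shown the example together with its index, $A_t=(I_t,z_{I_t})$.

**The machine.** The state $X_t$ may be discrete or continuous, and is even under time reversal. The law of $X_0$ may depend on $A_0$ only. During window $t$ the control moves from $A_{t-1}$ to $A_t$. The state follows a Markov dynamics determined by this pair, by the same rule in every window.

The protocol $a'\to a$ is the time reverse of $a\to a'$. Microscopic reversibility [9] then reads
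$$
\frac{\mathbb P_{a\to a'}(\text{path}\mid x)}{\mathbb P_{a'\to a}(\text{reversed path}\mid x')}=e^{Q},
\tag{1}
$$
where the path runs from $x$ to $x'$ and releases heat $Q$. This covers overdamped networks with linearly interpolated clamps, as in Ref. [1]. It also covers multistable and fuel-driven machines with internal clocks. Windows may be arbitrarily long.

**The cost.** With $S$ denoting entropy, the total entropy production is
$$
\Sigma=\mathbb E[Q_{\rm total}]+S(X_D\mid A_D)-S(X_0\mid A_0).
\tag{2}
$$
The averages include the training set and the loader. All heats and entropies are assumed finite.

### Replay reduces the cost quadratically

**Theorem 1.** *Let $U$ be finite, $n\ge Cd/\varepsilon^2$ and $k\le1/\varepsilon$. There is a machine that learns to accuracy $\varepsilon$ under every fair loader and satisfies, for every such loader and every $p$,*
$$
\Sigma\le C\left[\frac{d}{\varepsilon^2k^2}+|U|\ln\frac1\varepsilon+k\right].
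\tag{3}
$$

The machine has one two-state flag per example and keeps a tally of the flagged examples. A flag equilibrates whenever its example is shown. An internal clock slowly raises the mean number of flagged examples from nearly zero to $L$. Spread over $k$ epochs, this dissipates about $L/k$.

The flagged set is then an equilibrium ensemble, and thermal fluctuations renew it once per epoch at no cost. At each tick, the clock adds the tally to an accumulator. The machine thus collects about $kL$ samples while paying only for the first filling. Setting $kL\simeq d/\varepsilon^2$ gives Eq. (3). The design is related to time averaging over equilibrium receptors in cellular sensing [10].

### The quadratic saving is optimal under near-uniform sampling

**Theorem 2.** *For every $k$ and every $\eta\in(0,1]$ there is a loader with*
$$
\mathbb E[1/\rho_i]\le1+\eta,\qquad \mathbb P(\rho_i\ne1)=\frac{\eta(1+\ln2k)}{4k},
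$$
*under which every machine that learns to accuracy $\varepsilon$ has, for some $p$,*
$$
\Sigma+1\ge c\,\eta^2\,\frac{d}{\varepsilon^2k^2}.
\tag{4}
$$

Let $\Sigma^*$ be the infimum, over machines that learn under all fair loaders, of the worst-case cost over $p$ and those loaders. Under the hypotheses of Theorem 1, the two theorems give
$$
\boxed{\ \Sigma^*\asymp\frac{d}{\varepsilon^2k^2}\ }
\qquad\text{whenever}\qquad
\frac{d}{\varepsilon^2k^2}\ge C\left(|U|\ln\frac1\varepsilon+k\right).
\tag{5}
$$
The implied constants are universal. For any fixed class and any fixed $k$, the condition holds for all sufficiently small $\varepsilon$.

Two estimates underlie the lower bound. The first says that a machine with little dissipation responds weakly to how often each example is shown. It adapts the response uncertainty relations for kinetic perturbations [11] to randomly switched protocols. The second says that dissipation bounds the effect of omitting an example altogether. The loader of Theorem 2 under-samples a few examples on every frequency scale, which lets us join the two estimates.

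### Exactly uniform sampling

**Theorem 3.** *Under the uniform loader with $k\le1/\varepsilon$, every machine that learns to accuracy $\varepsilon$ has, for some $p$,*
$$
\Sigma+1\ge c\,\max\left\{\frac{d}{\varepsilon k},\ 4^{-k}\frac{d}{\varepsilon^2k^2}\right\}.
\tag{6}
$$

This does not match Eq. (3) at intermediate $k$. It does determine when the cost becomes proportional to the size of the model. A cost of at most $Bd$, with $B\ge1$, requires $k\ge c/(B\varepsilon)$.

Conversely, take the class of all labelings of $d\ge1/\varepsilon$ inputs. Theorem 1 gives a cost $O(d\ln(1/\varepsilon))$ at $k=\lfloor1/\varepsilon\rfloor$. For this class, with $n\asymp d/\varepsilon^2$, the crossover therefore lies at
$$
k\simeq1/\varepsilon\simeq\sqrt{n/d},
$$
up to a logarithm, even under exactly uniform sampling.

## Discussion

A cost of a few $k_{\rm B}T$ per parameter, as proposed in Ref. [1], cannot be reached at high accuracy with a fixed number of epochs in this setting. At fixed $k$, the worst-case cost is proportional to the number of examples the task requires, and slower presentation does not reduce it. Replay does reduce it, and quadratically.

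Time symmetry is essential. Adding an example to a histogram is logically reversible, so an externally clocked computer can do it with arbitrarily little heat [12]. Our bounds apply when the machine must supply the direction of time itself. They do not cover time-odd variables or externally imposed schedules.

Three limitations remain. We have not proved the inverse-square lower bound for exactly uniform sampling. We treat sampling with replacement, whereas the simulations of Ref. [1] reshuffle the data in each epoch. Finally, our construction is a fuel-driven jump process that uses the indices, and its histogram term $|U|\ln(1/\varepsilon)$ is large for rich input spaces. The lower bounds do not depend on $|U|$.

## Methods

### Dissipation as asymmetry between past and future

Fix $\mathbf z$ and the weights. Then $Y_t=(I_t,X_t)$ is a homogeneous Markov chain, which we continue beyond time $D$. Let $\mu_t$ be the law of $Y_t$ and $\Pi_t^\pm$ the law of $(Y_{t\pm1},Y_t)$. Put
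$$
\sigma_t=D_{\rm KL}(\Pi_t^-\Vert\Pi_t^+),\qquad \sigma=\sum_{t=1}^D\sigma_t .
$$

Compare the path law of window $t$ with the reversed path law of window $t+1$. The index probabilities cancel. By Eq. (1), the relative entropy is the mean heat of window $t$ plus $S(X_t\mid I_t)-S(X_{t-1}\mid I_{t-1})$. Keeping only the endpoints shows that this is at least $\sigma_t$.

Now sum over $t$ and average over $\mathbf z$ and $\rho$. Conditioning on them can only lower the final entropy in Eq. (2), and it leaves the initial entropy unchanged. Hence
$$
\mathbb E_{\mathbf z,\rho}\,\sigma\le\Sigma .
\tag{7}
$$

For finite measures write $H^2(\mu,\nu)=\int(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\nu})^2$, and let $|\nu|$ denote total mass. Let $f$ be any function of the machine state with values in $[-1,1]^d$. Still at fixed $\mathbf z$ and $\rho$, define
$$
F=\mathbb Ef(X_D),\qquad f_t(y)=\mathbb E[f(X_D)\mid Y_t=y].
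$$
The martingale increments $m_0=f_0(Y_0)-F$ and $m_t=f_t(Y_t)-f_{t-1}(Y_{t-1})$ satisfy $\sum_t\mathbb E|m_t|^2\le d$.

### Response to the sampling frequencies

**Lemma 1.** *If $g:\{1,\dots,n\}\to\mathbb R^d$ satisfies $|g|\le G$, then*
$$
\Big|\sum_{t=0}^D\mathbb E[g(I_t)\cdot m_t]\Big|\le6G\sqrt{d(1+\sigma)}.
$$

The proof pairs each increment with its mirror image in the next window. This is related to forward–backward martingale decompositions and to martingale treatments of response [13].

*Proof.* Since $\mathbb Em_t=0$, we may centre $g$. Then $\mathbb Eg(I_t)=0$, $|g|\le2G$ and $\mathbb E|g(I_t)|^2\le G^2$.

Fix $1\le t<D$. On pairs $(y,y')$ define
$$
\tau=\frac{\mathrm d(\Pi_t^--\Pi_t^+)}{\mathrm d(\Pi_t^-+\Pi_t^+)},\qquad R=(1-\tau)\Pi_t^-=(1+\tau)\Pi_t^+ .
$$
Then $|\tau|\le1$, and
$$
\int\tau^2\,\mathrm d(\Pi_t^-+\Pi_t^+)\le2H^2(\Pi_t^-,\Pi_t^+)\le2\sigma_t .
$$

Regard $g$ as a function of $y'$, and let $\bar g(y)$ be its conditional mean given $y$ under $R$. Thus $g-\bar g$ is $R$-orthogonal to
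$$
f_{t+1}(y)-f_{t-1}(y)=[f_t(y')-f_{t-1}(y)]+[f_{t+1}(y)-f_t(y')].
$$
The first bracket is $m_t$ under $\Pi_t^-$, and the second is $m_{t+1}$ under $\Pi_t^+$. Using also $\mathbb E[g(I_t)\cdot m_{t+1}]=0$, we obtain
$$
\mathbb E[g(I_t)\cdot m_t]=\int[\tau g+(1-\tau)\bar g]\cdot m_t\,\mathrm d\Pi_t^-+\int[-\tau g+(1+\tau)\bar g]\cdot m_{t+1}\,\mathrm d\Pi_t^+ .
\tag{8}
$$
When the squared $L^2$ norms of the two coefficients are added, the cross terms cancel. The sum is
$$
\int\tau^2|g|^2\,\mathrm d(\Pi_t^-+\Pi_t^+)+2\int|\bar g|^2\,\mathrm dR .
\tag{9}
$$

Let $\langle\cdot\rangle$ denote the conditional mean given $y$ under $\Pi_t^-$. Since $I_t$ is independent of $Y_{t-1}$, we have $\langle g\rangle=0$. Hence $\bar g=-\langle\tau g\rangle/(1-\langle\tau\rangle)$, where points with $\langle\tau\rangle=1$ carry no $R$-mass. By Cauchy–Schwarz and $\langle\tau^2\rangle\le1$,
$$
(1-\langle\tau\rangle)|\bar g|^2\le G^2\,\frac{\langle\tau^2\rangle-\langle\tau\rangle^2}{1-\langle\tau\rangle}\le G^2\langle\tau^2\rangle(1+\langle\tau\rangle)\le2G^2\langle\tau^2\rangle .
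$$
So expression (9) is at most $16G^2\sigma_t$. Equation (8) is then bounded in absolute value by
$$
4G\sqrt{\sigma_t}\,\big(\mathbb E|m_t|^2+\mathbb E|m_{t+1}|^2\big)^{1/2}.
$$
These terms sum to at most $4G\sqrt{2d\sigma}$. The terms $t=0$ and $t=D$ add at most $G\sqrt{2d}$. ∎

### Omitting one example

Define
$$
\pi_{t,i}(y)=\frac{\mathbb P(I_{t-1}=i\mid Y_t=y)}{w_i},\qquad
\iota_i=w_i\sum_{t=1}^D\mathbb E\,\varphi(\pi_{t,i}(Y_t)),
$$
where $\varphi(x)=x\ln x-x+1\ge0$. Then $\sum_i\iota_i$ is the sum over $t$ of the mutual information between $I_{t-1}$ and $Y_t$. Under $\Pi_t^+$ the first index is independent of $Y_t$, so data processing gives
$$
\sum_i\iota_i\le\sigma .
\tag{10}
$$
This is a form of the principle that nonpredictive memory is dissipated [14]. The next lemma converts it into leave-one-out stability [15].

Fix $i$ with $w=w_i\le1/2$. Let $\tilde\mu_t$ be the law of $Y_t$ given $I_t\ne i$. Let $P_i$ be the transition kernel conditioned on the next index being different from $i$. On states with index other than $i$, neither $\tilde\mu_0$ nor $P_i$ depends on $z_i$.

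**Lemma 2.** *For $\Lambda\ge4$ define $\nu_0=\tilde\mu_0$ and $\nu_t=\min(\nu_{t-1}P_i,\Lambda\tilde\mu_t)$. For all $t\le D$,*
$$
\Phi_t:=H^2(\tilde\mu_t,\nu_t)+\tfrac12(1-|\nu_t|)\le32(1+Dw)\,\iota_i .
$$
*If $\Lambda\ge4^{Dw}$, the truncation removes no mass.*

*Proof.* Put $w'=w/(1-w)$ and $\zeta=w'(\pi_{t,i}-1)$. Bayes' rule gives $\tilde\mu_{t-1}P_i=(1-\zeta)\tilde\mu_t$, so $\int\zeta\,\mathrm d\tilde\mu_t=0$.

Let $\nu'=\nu_{t-1}P_i$, and let $v$ be the density of its absolutely continuous part with respect to $\tilde\mu_t$. A Markov kernel contracts $H^2$, and $\sqrt{1-\zeta}\le1-\zeta/2$. Therefore
$$
H^2(\tilde\mu_t,\nu')-H^2(\tilde\mu_{t-1},\nu_{t-1})
\le2\int(\sqrt{1-\zeta}-1)\sqrt v\,\mathrm d\tilde\mu_t
\le\int\zeta(1-\sqrt v)\,\mathrm d\tilde\mu_t .
$$

For $x\le1$, Young's inequality gives
$$
(\pi-1)x\le\varphi(\pi)+e^x-1-x\le\varphi(\pi)+x^2 .
$$
Apply it with $x=\alpha(1-\sqrt v)$ and $\alpha=1/[4(1+Dw)]$. Since $w'\le2w$, $\tilde\mu_t\le2\mu_t$ and $\alpha w'\le1/(2D)$, the last integral is at most
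$$
16(1+Dw)\,w\,\mathbb E\varphi(\pi_{t,i})+\frac1{2D}H^2(\tilde\mu_t,\nu').
$$

The slope of $(\sqrt v-1)^2$ is at least $1/2$ for $v\ge4$. Truncation therefore lowers $H^2$ by at least half the mass it removes. It follows that
$$
\Big(1-\frac1{2D}\Big)\Phi_t\le\Phi_{t-1}+16(1+Dw)\,w\,\mathbb E\varphi(\pi_{t,i}).
$$
Iterating from $\Phi_0=0$ proves the bound, because $(1-1/(2D))^D\ge1/2$.

Finally, $\tilde\mu_0P_i^t$ is the law of $Y_t$ given that $i$ has never been drawn. It is at most $(1-w)^{-t}\tilde\mu_t\le4^{Dw}\tilde\mu_t$. ∎

### Accuracy requires a response to the labels

We use the standard hard family for agnostic learning [8]. Take shattered inputs $u^{(1)},\dots,u^{(d)}$. For $\theta\in[-\frac12,\frac12]^d$ define the distribution and its score by
$$
p_\theta(u^{(j)},\ell)=\frac{1+\ell\theta_j}{2d},\qquad s(u^{(j)},\ell)=\frac{\ell\,e_j}{1+\ell\theta_j},
$$
where $e_j$ is a coordinate vector. Write $s_i=s(z_i)$. This vector has one nonzero entry, $|s_i|\le2$, and $\mathbb E[s_i\mid u_i]=0$.

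**Lemma 3.** *If the machine learns to accuracy $\varepsilon$, then for some $\theta$ and some $f$,*
$$
\mathcal R:=\sum_i\mathbb E_{\mathbf z,\rho}[s_i\cdot F]\ge\frac{d}{50\varepsilon}.
$$

*Proof.* Put $\gamma=20\varepsilon$, and let $O_j(\theta)$ be the mean prediction at $u^{(j)}$. For $\theta\in[-\gamma,\gamma]^d$ the excess error never exceeds $\gamma$. Its mean therefore satisfies
$$
\frac1{2d}\sum_j\big(|\theta_j|-\theta_jO_j(\theta)\big)\le\varepsilon+\frac{\gamma}{10}=3\varepsilon .
$$
Average uniformly over the cube. The average of $|\theta_j|$ is $10\varepsilon$. By integration by parts, the average of $\theta_jO_j$ equals that of $\frac12(\gamma^2-\theta_j^2)\partial_jO_j$. Hence at some $\theta$,
$$
\sum_j(1-\theta_j^2/\gamma^2)\,\partial_jO_j\ge\frac{8\varepsilon d}{\gamma^2}=\frac d{50\varepsilon}.
$$
At this $\theta$, let $f_j(x)$ be $1-\theta_j^2/\gamma^2$ times the mean prediction at $u^{(j)}$ from state $x$. The training set has score $\sum_is_i$, so the left side equals $\mathcal R$. ∎

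**Lemma 4.** *Fix $\theta$ and the weights, and put $\bar\sigma=\mathbb E_{\mathbf z}\sigma$. Let $r\ge1$ and $\Lambda\ge4$. Let $\mathcal B$ be a set of indices with $w_i\le1/2$ and $Dw_i\le r$. Then*
$$
\sum_{i\in\mathcal B}\mathbb E_{\mathbf z}[s_i\cdot F]\le Cr\sqrt{\Lambda d(1+\bar\sigma)}+Cr\bar\sigma .
$$
*The last term can be dropped if $\Lambda\ge4^r$.*

*Proof.* For each $i\in\mathcal B$, apply Lemma 2 to both values of $\ell_i$, holding the rest of the training set fixed. Let $\hat\iota_i$ be the sum of the two values of $\iota_i$. Each label has conditional probability at least $1/4$, so Eq. (10) gives $\mathbb E_{\mathbf z}\sum_i\hat\iota_i\le4\bar\sigma$.

Each of the two truncations kills the same chain, with kernel $P_i$ and initial law $\tilde\mu_0$, with a probability depending on time and state. Apply both killing rules independently, and call the surviving measure $\nu_t^i$. It does not depend on $\ell_i$, and it lies below both measures from Lemma 2. By a union bound, its lost mass satisfies
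$$
\delta_i:=1-|\nu_D^i|\le Cr\hat\iota_i .
$$

Its density $v_t^i=\mathrm d\nu_t^i/\mathrm d\mu_t$ is at most $2\Lambda$. We have $H^2(\mu_t,\tilde\mu_t)\le2w_i$. Removing mass $\delta$ moves a measure by at most $\sqrt\delta$ in the distance $H$. Lemma 2 and the triangle inequality thus give
$$
\mathbb E\big(v_t^i(Y_t)-1\big)^2\le(1+\sqrt{2\Lambda})^2H^2(\mu_t,\nu_t^i)\le C\Lambda(w_i+r\hat\iota_i).
\tag{11}
$$

Since $\mathbb E[m_t\mid Y_{t-1}]=0$,
$$
\int(f_{t-1}-P_if_t)\,\mathrm d\nu_{t-1}^i=\frac{\mathbb E[v_{t-1}^i(Y_{t-1})\,\mathbf 1_{\{I_t=i\}}\,m_t]}{1-w_i}.
$$
Telescoping, with $v_{-1}^i=1$, yields
$$
F-\int f\,\mathrm d\nu_D^i=\frac1{1-w_i}\sum_{t=0}^D\mathbb E[v_{t-1}^i\mathbf 1_{\{I_t=i\}}m_t]+\Delta_i,
\qquad\|\Delta_i\|_\infty\le\delta_i .
\tag{12}
$$

Take the scalar product with $s_i$, sum over $\mathcal B$, and average over $\mathbf z$. The integral on the left drops out because it does not depend on $\ell_i$. On the right, split $v=1+(v-1)$ and put $g(i)=\mathbf 1_{\mathcal B}(i)s_i/(1-w_i)$, so that $|g|\le4$. There are three contributions.

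- By Lemma 1, the part containing $1$ is at most $C\sqrt{d(1+\bar\sigma)}$.
- For the part containing $v-1$, use Cauchy–Schwarz, the independence of $I_t$ from $Y_{t-1}$, and Eq. (11). It is at most
$$
4\sqrt d\,\Big(\mathbb E_{\mathbf z}\sum_{t=1}^D\sum_{i\in\mathcal B}w_i\,\mathbb E(v_{t-1}^i-1)^2\Big)^{1/2}\le Cr\sqrt{\Lambda d(1+\bar\sigma)} .
$$
- The remainders contribute at most $2\,\mathbb E_{\mathbf z}\sum_i\delta_i\le Cr\bar\sigma$. They vanish when $\Lambda\ge4^r$. ∎

### Proofs of the lower bounds

**Proof of Theorem 3.** Apply Lemma 4 to all indices, with $r=k$. For $\Lambda=4$, Lemma 3 and Eq. (7) give
$$
\frac d{50\varepsilon}\le Ck\sqrt{d(1+\Sigma)}+Ck\Sigma .
$$
One of the two terms is at least half the left side. Since $\varepsilon k\le1$, either alternative gives $1+\Sigma\ge cd/(\varepsilon k)$. Taking $\Lambda=4^k$ gives the other bound. ∎

**Proof of Theorem 2.** Put $\rho_*=1/(2k)$ and $\beta=\eta/(4k)$. Give each weight an atom of mass $\beta$ at $\rho_*$ and density $\beta/\rho$ on $(\rho_*,1)$. Place the remaining mass at $1$. Then
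$$
\mathbb P(\rho_i\ne1)=\beta(1+\ln2k)<0.43,\qquad \mathbb E[1/\rho_i]\le1+2\beta/\rho_*=1+\eta .
$$

Let $\omega(x)=\mathbb P(\rho_i>x)\,\mathbf 1_{\{\rho_*<x<1\}}$. With $\mathbf z$ and the other weights fixed, $F$ is a smooth function of $\rho_i$, and
$$
\begin{aligned}
\mathbb E_{\rho_i}F&=F(\rho_*)+\int_{\rho_*}^1\omega(x)F'(x)\,\mathrm dx\\
&=\frac1\beta\,\mathbb E_{\rho_i}\Big[\mathbf 1_{\{\rho_i=\rho_*\}}F+\omega(\rho_i)\,\rho_i\partial_{\rho_i}F\Big].
\end{aligned}
$$
Differentiating the probability of the index sequence gives
$$
\rho_i\partial_{\rho_i}F=\sum_t\mathbb E[(\mathbf 1_{\{I_t=i\}}-w_i)f(X_D)]=\sum_t\mathbb E[\mathbf 1_{\{I_t=i\}}m_t].
$$
With $\mathcal B=\{i:\rho_i=\rho_*\}$ and $g(i)=\omega(\rho_i)s_i$, we obtain the exact identity
$$
\mathcal R=\frac1\beta\,\mathbb E\sum_{i\in\mathcal B}s_i\cdot F+\frac1\beta\,\mathbb E\sum_tg(I_t)\cdot m_t .
\tag{13}
$$

Lemma 1 bounds the second term, with $G=2$. For the first term, consider the event $\sum_j\rho_j\ge n/2$. On it, every $i\in\mathcal B$ has $Dw_i\le1$. Lemma 4 then applies with $r=1$ and $\Lambda=4$, without its last term.

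By Hoeffding's inequality, the complementary event has probability at most $Ce^{-cn}$, even given $\rho_i=\rho_*$. It contributes at most $Cne^{-cn}\le C$ to the first term. Jensen's inequality and Eq. (7) now give
$$
\mathcal R\le\frac{Ck}{\eta}\sqrt{d(1+\Sigma)} .
$$
Lemma 3 completes the proof. ∎

### Proof of Theorem 1

**Construction.** We choose a large universal integer $C_0$ and then a large universal constant $C_1$. Put
$$
M=\frac{C_1d}{\varepsilon^2}\le\frac n2,\qquad L=\frac Mk,\qquad q=\frac Ln,\qquad J=C_0k,\qquad\lambda=\frac{4J}D=\frac{4C_0}n .
$$
Then $q\le1/2$, $L\ge C_1$ and $3\lambda\le1$.

The state consists of flags $b\in\{0,1\}^n$, a clock $\kappa\in\mathbb Z$, and two registers $N,V\in\mathbb Z^{U\times\{\pm1\}}$. All start at zero. Write
$$
[\kappa]=\min(\max(\kappa,1),J),\qquad q(\kappa)=q\,[\kappa]^2/J^2 .
$$
Let $E_\kappa(b)$ be minus the log-probability of $b$ under independent Bernoulli$(q(\kappa))$ flags. There are two moves.

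- *Flag update for $(i,z)$.* Redraw $b_i$ from Bernoulli$(q(\kappa))$, and add its change to the entry $N_z$. The heat is the decrease of $E_\kappa(b)$.
- *Clock step.* Replace $(\kappa,V)$ by $(\kappa+\xi,V+\xi N)$, where $\xi=1,-1,0$ with probabilities $2\lambda,\lambda,1-3\lambda$. The heat is $\xi\ln2$.

A window consists of a flag update for the outgoing example, a clock step, and a flag update for the incoming example. Each heat is the log-ratio of the probabilities of a move and its inverse. The order of moves is symmetric, so Eq. (1) holds.

Two consecutive updates for $I_t$ are equivalent to one. Let $b(t)$ be the flags after them. The flags and the clock are independent of $\mathbf z$, and
$$
V_D=\sum_ia_i\,e_{z_i},\qquad a_i=\sum_{t=1}^D\xi_t\,b_i(t-1).
\tag{14}
$$
Fairness and $w_i\ge\rho_i/n$ give $\mathbb E[\lambda/w_i]\le8C_0$.

**Cost.** Gibbs' inequality gives $S(b(D)\mid\kappa_D)\le\mathbb E\,E_{\kappa_D}(b(D))$. The flag heat plus this entropy is therefore at most
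$$
E_0(0)+\sum_{t=1}^D\mathbb E\big[E_{\kappa_t}(b(t-1))-E_{\kappa_{t-1}}(b(t-1))\big],
\tag{15}
$$
with $E_0(0)\le2L/J^2$.

Condition on the clock path and the weights. Put $q_t=q(\kappa_t)$, $q_{-1}=0$ and $\bar b_t=\mathbb P(b_i(t)=1)$. From $\bar b_t=(1-w_i)\bar b_{t-1}+w_iq_t$ we get
$$
q_t-\bar b_t=\sum_{t'=0}^t(1-w_i)^{t-t'+1}(q_{t'}-q_{t'-1}).
$$
Flag $i$ contributes to term $t$ of Eq. (15) the amount
$$
D_{\rm KL}(q_{t-1}\Vert q_t)+(q_{t-1}-\bar b_{t-1})\ln\frac{q_t(1-q_{t-1})}{q_{t-1}(1-q_t)},
$$
where the divergence is between Bernoulli laws.

The divergence is at most $Cq|\xi_t|/J^2$. The logarithm is at most $C|\xi_t|/[\kappa_{t-1}]$ in absolute value. Also $q_0=q/J^2$, and for $1\le t'<t$,
$$
|q_{t'}-q_{t'-1}|\le\frac{3q[\kappa_{t'}]\,|\xi_{t'}|}{J^2},\qquad
\frac{[\kappa_{t'}]}{[\kappa_{t-1}]}\le1+(\kappa_{t'}-\kappa_{t-1})_+ .
$$
The last right-hand side is independent of $\xi_{t'}$ and $\xi_t$. Its mean is at most $2$, because the clock ever descends $j$ steps with probability $2^{-j}$.

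Average over the clock and sum the geometric series. The total contribution of flag $i$ is at most
$$
\frac{Cq}{J^2}\Big[\lambda D+(1+\lambda D)\frac{\lambda}{w_i}\Big].
$$
Summing over $i$ and averaging over the weights bounds Eq. (15) by $CL/k=CM/k^2$.

A random vector in $\mathbb Z^K$ with mean $\ell^1$ norm $a$ has entropy at most $K\ln[2e(1+a/K)]$. Here $\mathbb E|N|_1\le L$ and $\mathbb E|V|_1\le12C_0M$. Since $|U|\ge d$, the registers contribute at most $C|U|\ln(1/\varepsilon)$. The heat and entropy of the clock are $O(k)$. This proves Eq. (3).

**Accuracy.** Let $B_t=\sum_ib_i(t)$. We first show that
$$
\mathbb P\Big(\sum_ia_i\ge cJL\Big)\ge0.95 .
\tag{16}
$$

1. By Kolmogorov's inequality, $\kappa_t\ge J$ for all $D/2\le t\le D$, except with probability $12/J$.
2. Fairness gives $\mathbb P(\rho_i\ge1/4)\ge1/2$, so with high probability at least $n/3$ indices have $w_i\ge1/(4n)$. Apply bounded differences to the first $\lceil n/5\rceil$ draws after time $D/2$. At least $n/100$ distinct indices are drawn during $[D/2,3D/4)$, except with total probability $Ce^{-cn}$.
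3. Given the clock and the indices, different flags evolve independently. On the preceding events, the average of $B_t$ over $3D/4\le t<D$ has mean at least $L/100$ and variance at most $L$. Hence $\lambda\sum_{t<D}B_t\ge cJL$, except with probability $C/L$.
4. The remainder $\sum_t(\xi_t-\lambda)B_{t-1}$ is a martingale sum with variance at most $12J(L^2+L)$. It is smaller than half the preceding bound, except with probability $C/J$.

Taking $C_0$ and then $C_1$ large proves Eq. (16).

Next, distinguishing whether flag $i$ is refreshed between two times gives
$$
\mathbb E[b_i(t)b_i(t')\mid\rho]\le q^2+q(1-w_i)^{|t-t'|}.
$$
Splitting $\xi_t=\lambda+(\xi_t-\lambda)$ in Eq. (14), we obtain
$$
\mathbb E\sum_ia_i^2\le6\lambda DL+2\lambda^2\sum_i\big(D^2q^2+2Dq\,\mathbb E[1/w_i]\big)\le CC_0^2M .
\tag{17}
$$

Read out the classifier $h\in\mathcal C$ minimizing $\sum_ia_i\mathbf 1_{\{h(u_i)\ne\ell_i\}}$. This is a function of $V_D$. For fixed real coefficients $a_i$, the weighted VC inequality states
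$$
\mathbb E_{\mathbf z}\sup_{h\in\mathcal C}\Big|\sum_ia_i\big(\mathbf 1_{\{h(u_i)\ne\ell_i\}}-\operatorname{err}(h)\big)\Big|\le C\Big(d\sum_ia_i^2\Big)^{1/2}.
$$
It follows from symmetrization, Dudley's inequality and the $L^2$ covering bound $(2/\delta)^{Cd}$ for VC classes [16]. The covering bound is applied to the measure with masses proportional to $a_i^2$.

Our coefficients are independent of $\mathbf z$. By Eq. (17) and Markov's inequality, the supremum is at most $CC_0\sqrt{dM}$ with probability at least $0.95$. The excess error is at most twice this supremum divided by $\sum_ia_i$, whenever that sum is positive.

Since $JL=C_0M$, Eq. (16) shows that with probability at least $0.9$ the excess error is at most $C\sqrt{d/M}$. This is at most $\varepsilon$ for large $C_1$. ∎
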